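# Uniformity on the Orthant: Non-negative InfoNCE Learns Sparse Binary Codes

Claude

*Autonomous unpublished manuscript*

## Abstract

On the unit sphere, the InfoNCE loss drives features toward the uniform distribution. Non-negative contrastive learning (NCL) confines features to the positive orthant, where the corresponding target has not been identified. We determine it. At temperature τ and sufficiently large width k, it is supported exactly on normalized binary vectors with about 0.6275/τ ones. This form of the solution has a sharp width threshold, asymptotic to 1.223 τ^(−3/2). For finitely many equiprobable latent classes, we find a regime in which the global minimizers are exactly combinatorial designs, including Steiner systems. Finally, for any width, class probabilities and number of negatives, every locally optimal class code that overlaps another has at most max{1, τ^(−2)} non-zero entries, and this bound is sharp. When classes outnumber features, the sparsity of NCL is therefore governed by the temperature.

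## 1 Introduction

Contrastive learning has a simple geometric description: it aligns positive pairs and spreads features uniformly over the sphere (Wang & Isola, 2020). Wang et al. (2024) apply a ReLU before normalizing the features and observe that about 90% of the coordinates become zero. Their theory traces these zeros to the data. For the spectral loss, with at least as many features as latent classes, the optimal features are rescaled class posteriors, which are sparse.

Their experiments, however, mostly use InfoNCE, and their latent classes may be as fine as individual images. Classes then far outnumber features and must share coordinates. This raises a basic question: *what replaces the uniform distribution when features are non-negative?*

One might expect a smooth distribution on the orthant, or one-hot vectors. We show that the answer is a distribution on binary vectors whose weight is set by the temperature. Our contributions are as follows.

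- **A sparsity bound at local minima.** Overlapping class codes have at most max{1, τ^(−2)} active coordinates, at every width (Theorem 1).
- **The exact analogue of uniformity.** The optimal distribution is a mixture of uniform distributions on s-hot and (s+1)-hot vectors, with s ≈ 0.6275/τ. We find the sharp width threshold for this description (Theorem 2) and transfer it to optimal encoders (Theorem 3).
- **Exact minimizers with more classes than features.** In a range of finite problems, the minimizers are precisely the regular set systems in which two sets share at most one point (Theorem 4).
- **Robustness.** Approximate binarity survives small class overlap and optimization error (Theorem 5).

## 2 Background on Non-negative Contrastive Learning

Write $t=1/\tau$ and $\mathbb S_+=\{u\in\mathbb R^k: u\ge0,\ \|u\|=1\}$. An encoder is any map $f:\mathcal X\to\mathbb S_+$ on a finite set of samples, each of positive probability. Given a positive pair $(x,x^+)$ and $M$ independent negatives, all with the same marginal law, the InfoNCE loss is

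$$L_M(f)=\mathbb E\log\Big(1+\sum_{j=1}^M e^{t\langle f(x),\,f(x_j^-)-f(x^+)\rangle}\Big).$$

As $M\to\infty$, $L_M-\log M$ converges to

$$L_\infty(f)=-t\,\mathbb E\langle f(x),f(x^+)\rangle+\Phi(\mu_f),$$

where $\mu_f$ is the law of $f(x)$ and

$$\Phi(\mu)=\int\log U_\mu\,d\mu,\qquad U_\mu(u)=\int e^{t\langle u,v\rangle}d\mu(v).$$

We call $\Phi$ the uniformity term and $U_\mu$ the potential of $\mu$. Theorems 1, 3 and 4 use the one-hot latent class model of Wang et al. (2024).

**Assumption 1 (Latent classes).** The samples are partitioned into $m\ge2$ classes with probabilities $p_c>0$. A positive pair consists of two independent samples from one random class.

If $f$ is constant on class $c$, we call its value $u_c$ the *code* of $c$. When $m\le k$, the codes can have disjoint supports, and the loss does not determine how many coordinates each one uses. Our interest is in $m>k$. Related work is discussed in Appendix A, and all proofs are in Appendix B.

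## 3 Sparsity of Non-negative Features

We begin with a bound that needs no asymptotics.

**Theorem 1 (Temperature bounds sparsity).** *Under Assumption 1, let $1\le M\le\infty$.*

*(a) At every local minimizer of $L_M$ over class codes, each code is either orthogonal to all other codes or has at most $\max\{1,t^2\}$ non-zero entries.*

*(b) If $m>k$, every global minimizer over all encoders is constant on classes and satisfies $\|f(x)\|_0\le\max\{1,t^2\}$ for all $x$.*

*(c) For every integer $2\le n<t^2$, there is an instance where a strict local minimizer of $L_\infty$ over class codes has a code with $n$ non-zero entries that overlaps other codes.*

The bound counts exact zeros and does not involve $k$, $m$ or $p$. For example, at $\tau=0.2$ and $m>k$, no optimal feature vector has more than 25 active coordinates, however wide the encoder is.

## 4 Optimal Representations

Let $B_s$ be the set of vectors with $s$ entries equal to $s^{-1/2}$ and all others zero. We call these *binary vectors of level $s$* and write $\sigma_s$ for the uniform distribution on $B_s$. Put

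$$\phi(z)=e^z-1,\qquad h(z)=\phi(z)/z^2 .$$

The function $h$ has a unique minimizer $z_*\approx1.5936$ on $(0,\infty)$. Define

$$c_*=h(z_*)\approx1.5441,\qquad \kappa=1/z_*\approx0.6275,\qquad \gamma_*=c_*\sqrt\kappa\approx1.223 .$$

For intuition, two random codes of level $s$ share a coordinate with probability about $s^2/k$, and a shared coordinate costs $\phi(t/s)$. The product is $(t^2/k)\,h(t/s)$, which is smallest at $s=\kappa t$.

### 4.1 Uniformity on the Orthant

The term $\Phi$ has a unique minimizer $\mu^*$ among all probability measures on $\mathbb S_+$ (Lemma 2). It plays the role of the uniform distribution.

**Theorem 2 (The optimal distribution is binary).** *There is an absolute constant $C$, and for each $\delta>0$ an integer $k_0$, with the following property. If*

$$k\ge\max\{k_0,\ (\gamma_*+\delta)t^{3/2}\},$$

*then $\mu^*$ is a mixture of the measures $\sigma_s$, $s\in\mathcal S$. Here $\mathcal S$ consists of one integer or two consecutive integers, and*

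$$|s-\kappa t|\le1+Ct^2/k\qquad(s\in\mathcal S).$$

*Conversely, if $t\to\infty$ and $k/t^{3/2}\to\gamma\in(0,\gamma_*)$, then eventually $\mu^*$ is not a mixture of $\sigma_s$ and $\sigma_{s+1}$ for any $s$.*

Both the zeros and the equality of the non-zero entries are exact at finite width. Below the threshold, the description fails because one-hot vectors have lower potential than the proposed codes.

### 4.2 Encoders for Many Latent Classes

**Theorem 3.** *Fix $k,t$ as in the first part of Theorem 2, and fix $\eta>0$. Under Assumption 1, if $\max_c p_c$ is small enough, then every global minimizer $f$ of $L_\infty$ has the following properties. Each $f(x)$ has exactly $s$ non-zero entries for some $s\in\mathcal S$, all within $\eta$ of $s^{-1/2}$. Moreover, $\mu_f$ is within $\eta$ of $\mu^*$ in Wasserstein distance.*

The classes need not be balanced. When all of them are small, the worst-case bound $\tau^{-2}$ improves to about $\kappa/\tau$.

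### 4.3 Encoders for Finitely Many Latent Classes

Call a family of $m$ subsets of $[k]$, each of size $s$, a *configuration* if every point lies in $ms/k$ of the sets and any two sets share at most one point. When $m=k(k-1)/(s(s-1))$, configurations are exactly the Steiner systems $S(2,s,k)$.

**Theorem 4 (Minimizers are designs).** *Suppose that $s\ge2$ and $t$ satisfy*

$$h(t/s)<\min\Big\{h\big(t/\sqrt{s(s-1)}\big),\ h\big(t/\sqrt{s(s+1)}\big)\Big\}.\tag{1}$$

*There is a constant $C(t)$ with the following property. Let Assumption 1 hold with $m\ge C(t)k$ equiprobable classes, and suppose that a configuration with parameters $(m,k,s)$ exists. Then the global minimizers of $L_\infty$ are exactly the encoders that map the classes bijectively to the normalized indicator vectors of such a configuration.*

Condition (1) holds on an open interval around $t=z_*s$. Configurations are plentiful. For a prime $q\ge s$ and a set $D\subseteq\mathbb F_q$, the lines $\{(j,a+bj):j\in[s]\}$ with $a\in\mathbb F_q$ and $b\in D$ form one with $k=sq$ and $m=q|D|$.

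**Example.** At $\tau=0.2$ and $s=3$, condition (1) reads $1.546<\min\{1.608,\,1.553\}$. Steiner triple systems exist whenever $k\equiv1,3\pmod 6$ (Kirkman, 1847). For all large such $k$, the optimal encoders for $k(k-1)/6$ equiprobable classes are therefore precisely the Steiner triple systems.

### 4.4 Feature Identifiability

Wang et al. (2024) report three properties of NCL features: sparsity, near-orthogonality and semantic consistency. The first two can arise from the loss alone. Under $\sigma_s$, a fraction $s/k$ of the coordinates is active, and the normalized inner product of two distinct features is $(s-1)/(k-1)$.

The third does not follow from them. In Theorem 4, all $m!$ assignments of classes to codes are optimal, while coordinate permutations and rescalings relate any one of them to at most $k!$. The features are thus not identifiable, and the classes sharing a coordinate can be arbitrary. This is consistent with the identifiability theorem of Wang et al., which concerns the spectral loss with one feature per class.

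## 5 Extension to Broader Scenarios

We now drop Assumption 1 and allow approximate minimizers.

**Theorem 5 (Robustness).** *Let $t\ge1$ and $k\ge t^2$. Partition the samples into groups with probabilities $p_c$, and let $\alpha$ be the probability that a positive pair lies in two different groups. If $L_\infty(f)\le\min L_\infty+\xi$, then, with $b=(\kappa t)^{-1/2}$ and an absolute constant $C$,*

$$\mathbb E\,\mathrm{dist}\big(f(x),\{0,b\}^k\big)^2\le C\Big[\frac1{t^2}+\frac{t^2}{k}+\frac{k}{t^2}\Big(t\alpha+e^t\sum_cp_c^2+\xi\Big)\Big].$$

## 6 Conclusion

Restricting InfoNCE to the orthant changes its target from the uniform distribution to a constant-weight binary code, up to one unit of weight. The temperature determines that weight and also bounds the sparsity of local minima.

These results concern unconstrained encoders and population losses, and Theorems 2–5 use infinitely many negatives. We have not made $k_0$ or $C(t)$ explicit, and we report no experiments. The form of $\mu^*$ below the threshold remains open, as does the effect of large overlap between classes.

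## Appendix A. Related Work

**Relationship to uniformity.** On the full sphere, the uniform measure minimizes $\Phi$ (Wang & Isola, 2020; see also Zhao et al., 2026). It also arises as the many-class limit of neural collapse (Lu & Steinerberger, 2022). Rotation invariance identifies the minimizer in that setting, but the orthant has no such symmetry.

**Relationship to non-negative features.** The closest results are those of Wang et al. (2024), Pokle et al. (2022), Kini et al. (2023) and Dang et al. (2024). They obtain posterior, one-hot or orthogonal features when there is a coordinate available for each class. Cui et al. (2026) and Guo et al. (2026) control sparsity by adding gates or a TopK operator. Our results concern the unmodified loss with more classes than coordinates.

**Relationship to energy minimization.** Bilyk et al. (2019) study discrete minimizers on the full sphere, and Kachaiev et al. (2026) study anisotropic exponential kernels there. Several of our tools are borrowed.

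- That $\Phi$ and the quadratic energy have the same minimizer is an instance of the maximum diversity theorem (Leinster & Meckes, 2016; Leinster & Roff, 2021). Lemma 2 gives a quantitative form using symmetric Sinkhorn scaling.
- The argument that minimizers are constant on classes follows Awasthi et al. (2022).
- The proof of Theorem 4 is in the spirit of linear programming bounds (Cohn & Kumar, 2007).
- Equation (4) is the classical Krawtchouk recurrence.

## Appendix B. Proofs

We will use the inequality

$$\Big(z\frac d{dz}\Big)^2h(z)=\sum_{n\ge1}\frac{(n-2)^2}{n!}z^{n-2}\ge\frac1z+\frac z6+\frac{z^2}6\ge1.\tag{2}$$

In particular, $h$ is strictly convex in $\log z$, and $h(z)\ge c_*+\frac12\log^2(z/z_*)$.

### B.1 Proof of Theorem 1

**Lemma 1.** *Let $W(u)=\sum_bw_be^{t\langle u,v_b\rangle}$ with $w_b>0$ and $v_b\in[0,\rho]^k$. Suppose that $u$ is a local minimizer of $W$ on $\mathbb S_+$ and that some $\langle u,v_b\rangle$ is positive. Then $\|u\|_0\le\max\{1,t^2\rho^2\}$.*

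*Proof.* Restrict all vectors to the support of $u$, of size $n\ge2$, and put $\omega_b=w_be^{t\langle u,v_b\rangle}$. The first-order condition is

$$t\sum_b\omega_bv_b=\lambda u,\qquad \lambda=t\sum_b\omega_b\langle u,v_b\rangle>0 .$$

The second-order condition is $t^2\sum_b\omega_b\langle d,v_b\rangle^2\ge\lambda$ for every unit vector $d\perp u$. Sum it over an orthonormal basis of $u^\perp$. Non-negativity gives $\langle u,v_b\rangle^2\ge\sum_iu_i^2v_{bi}^2$, and $v_{bi}^2\le\rho v_{bi}$. Hence

$$(n-1)\lambda\le t^2\sum_b\omega_b\big(\|v_b\|^2-\langle u,v_b\rangle^2\big)\le t^2\rho\sum_i(1-u_i^2)\sum_b\omega_bv_{bi}=t\rho\lambda\sum_i(u_i-u_i^3).$$

Since $\sum u_i\le\sqrt n$ and $\sum u_i^3\ge1/\sqrt n$, the right side is at most $t\rho\lambda(n-1)/\sqrt n$. Thus $\sqrt n\le t\rho$. ∎

**Part (a).** Fix all codes except $u_a$. The loss is a constant plus a positive combination of logarithms. Each argument is affine, with non-negative coefficients, in the quantities $e^{t\langle u_a,u_b\rangle}$, $b\ne a$. By concavity of the logarithm, moving $u_a$ to $u$ changes the loss by at most $W(u)-W(u_a)$, where

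$$W(u)=\sum_{b\ne a}w_be^{t\langle u,u_b\rangle},\qquad w_b>0.\tag{3}$$

So $u_a$ is a local minimizer of $W$, and Lemma 1 applies with $\rho=1$.

**Part (b).** We first show that, for any $m\ge2$, global minimizers are constant on classes. Let $\bar f_c$ be the mean feature of class $c$.

For finite $M$, condition on the anchor class $c$, the anchor feature $u$, and the classes of the negatives, of which $n_0$ equal $c$. The loss is convex in the features of the positive and the negatives. By Jensen's inequality, replacing the positive and these $n_0$ negatives by $\bar f_c$ gives the lower bound

$$\mathbb E\log\Big(1+n_0+e^{-t\langle u,\bar f_c\rangle}{\sum}'_je^{t\langle u,f(x_j^-)\rangle}\Big),$$

where the sum runs over negatives from other classes. Replacing $\langle u,\bar f_c\rangle$ by $1$ lowers the overall average, strictly unless $f$ is constant on classes. Next, replace all negatives from each other class by copies of a single draw. By concavity of the logarithm, this does not raise the expectation.

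The result is the expected loss of an encoder that sends each class to one independently sampled feature of that class. So some such encoder strictly improves on $f$, unless $f$ is constant on classes. For $M=\infty$ the same steps apply, with $p_c$ in place of $1+n_0$ and $\mathbb E[e^{t\langle u,f(x^-)\rangle};x^-\notin c]$ in place of the sum.

Now let $m>k$, so that some code $u_b$ overlaps another. Suppose that a code $u_a$ is orthogonal to all others and uses two coordinates $i,j$. Set $u_a=e_i$ and $u_b=e_j$. No inner product between distinct classes increases and one decreases, so the loss falls. This is impossible, and (a) completes the proof.

**Part (c).** Take $k=n$ and $m=n+1$. Give the codes $e_1,\dots,e_n$ probability $(1-p_0)/n$ each, and give the code $u\in B_n$ probability $p_0$. The loss has a positive derivative in each zero entry of each $e_i$. Any small movement of these codes therefore has a first-order cost, which dominates the second-order terms involving that movement.

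With the $e_i$ fixed, $u$ is stationary by symmetry. As a function of $u$, the loss is a constant plus $p_0G(\sum_ie^{tu_i})+O(p_0^2)$ in $C^2$, where $G'>0$. The spherical Hessian of $\sum_ie^{tu_i}$ at $u$ is $e^{t/\sqrt n}(t^2-t\sqrt n)$ times the identity, which is positive. For small $p_0$, we obtain a strict local minimum. ∎

### B.2 Proof of Theorem 2

Define the energy $\mathcal E(\mu)=\int U_\mu\,d\mu$.

**Lemma 2.**

*(a) The energy has a unique minimizer $\mu^*$. It is characterized by $U_{\mu^*}\ge\mathcal E(\mu^*)$ on $\mathbb S_+$, and equality holds on its support.*

*(b) For $\mu=\sum_cp_c\delta_{u_c}$, there is a probability vector $q$ such that $\nu=\sum_cq_c\delta_{u_c}$ satisfies*

$$\Phi(\mu)\ge\log\mathcal E(\nu)+2\,\mathrm{KL}(p\|q).$$

*(c) The measure $\mu^*$ is the unique minimizer of $\Phi$, and $\Phi(\mu^*)=\log\mathcal E(\mu^*)$.*

*Proof.* (a) We have $\mathcal E(\mu)=\sum_nt^n\|\int u^{\otimes n}d\mu\|^2/n!$. Moments determine a measure on a compact set, so $\mathcal E$ is strictly convex. It is weakly continuous, so a minimizer exists. The stated condition is its first-order optimality condition.

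(b) Put $Z_{cd}=e^{t\langle u_c,u_d\rangle}$. Let $q$ minimize $\log(q^\top Zq)+2\,\mathrm{KL}(p\|q)$ over the simplex, and put $E=q^\top Zq$. The minimizer is interior, and stationarity gives $q_c(Zq)_c=p_cE$. Thus $P_{cd}=q_cq_dZ_{cd}/E$ has both marginals equal to $p$. By Jensen's inequality,

$$\log(Zp)_c=\log\sum_d\frac{P_{cd}}{p_c}\,E\,\frac{p_cp_d}{q_cq_d}\ge\log E+\log\frac{p_c}{q_c}+\sum_d\frac{P_{cd}}{p_c}\log\frac{p_d}{q_d}.$$

Averaging over $c\sim p$ proves the claim.

(c) Approximate any $\mu$ weakly by finitely supported measures. The functionals $\Phi$ and $\mathcal E$ are weakly continuous, and KL is lower semicontinuous. So (b) and compactness give a $\nu$ with $\Phi(\mu)\ge\log\mathcal E(\nu)+2\,\mathrm{KL}(\mu\|\nu)$. Now apply (a). ∎

We next study how a potential changes when only two coordinates move. Define

$$g_{\beta,\vartheta}(a,b)=\phi(\beta a)+\phi(\beta b)+\vartheta\,\phi(\beta a)\phi(\beta b).$$

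Call $W$ *$(\beta,\theta)$-admissible* if, as a function of any two coordinates with the others fixed, it is a constant plus a positive combination of functions $g_{\lambda\beta,\vartheta}$ with $1\le\lambda\le\sqrt2$ and $0\le\vartheta\le\theta$.

The potential of any mixture of $\sigma_s$ and $\sigma_{s+1}$ is admissible with

$$\beta=t/\sqrt{s+1},\qquad \theta=(s+1)/k.$$

To see this, let $S$ be a uniform $r$-subset of $[k]$ and put $y_i=\phi(tu_i/\sqrt r)$. Then

$$U_{\sigma_r}(u)=\mathbb E\prod_{i\in S}(1+y_i)=\sum_j\pi_jE_j(y).$$

Here $E_j$ is the elementary symmetric polynomial, and $\pi_j=\Pr([j]\subseteq S)$ satisfies $\pi_{j+1}\le(r/k)\pi_j$. With the other coordinates fixed, the coefficient of $y_1y_2$ is thus at most $r/k$ times the positive coefficient of $y_1+y_2$.

**Lemma 3.** *Let $W$ be $(\beta,\theta)$-admissible with $0\le\theta\le1/100$. Let $u$ be a global minimizer of $W$ on $\mathbb S_+$ that has a zero coordinate.*

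*(a) No coordinate satisfies both $\beta u_i\ge2.5$ and $\theta\beta u_i\le1/40$.*

*(b) If $\beta u_i<2.5$ for all $i$, then $u$ is binary.*

*Proof.* (a) Suppose that $y=\beta u_i$ satisfies both inequalities, and put $y'=\sqrt{y^2-1}$. Replace the pair $(0,y/\beta)$ by $(1/\beta,y'/\beta)$. Since $y-y'\ge1/(2y)$, each $g_{\lambda\beta,\vartheta}$ changes by at most

$$\frac{\lambda e^{\lambda y'}}{2y}\Big[2y\frac{\phi(\lambda)}\lambda e^{-\lambda y'}+2\theta y\frac{\phi(\lambda)}\lambda-1\Big].$$

The first term in the bracket decreases in both $\lambda$ and $y$, so it is at most $5(e-1)e^{-\sqrt{5.25}}<0.87$. The second is at most $\phi(\sqrt2)/(20\sqrt2)<0.12$. Thus $W$ decreases, a contradiction.

(b) Suppose that two coordinates satisfy $0<a<b$. Move them along the arc $a^2+b^2=\varrho^2$, $0\le a\le b$, parametrized by $a+b$. The current point is interior to this arc.

For one term $g_{\lambda\beta,\vartheta}$, put

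$$R=\lambda\beta\varrho<5,\qquad \xi=\lambda\beta(a+b)/2\in[R/2,R/\sqrt2],\qquad w=R^2/2-\xi^2.$$

Up to a constant, the term equals $2(1-\vartheta)H+\vartheta e^{2\xi}$, where $H=e^\xi\cosh\sqrt w$. Differentiating the power series in $\xi$, with $w'=-2\xi$, gives

$$H'=e^\xi\sum_{n\ge0}\frac{w^n}{(2n+1)!}(2n+1-\xi),\qquad H''=e^\xi\sum_{n\ge0}\frac{w^n}{(2n+1)!}\Big(\frac{R^2}{2(2n+3)}-2\xi\Big).$$

If $\beta\varrho<1$, then $\xi<1$ in every term. Hence $W$ is strictly increasing along the arc.

If $\beta\varrho\ge1$, then $1\le R<5$ in every term, so $H''\le e^\xi(R^2/6-R)\le-\frac56e^\xi$. Also $e^\xi<35$. The second derivative of each term is then at most $e^\xi[-\frac53(1-\vartheta)+140\vartheta]<0$. Hence $W$ is strictly concave along the arc.

Neither case allows an interior minimum. ∎

The last lemma compares binary vectors of different levels. Put $\varepsilon=t/k$ and $I=[t/20,20t]$.

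**Lemma 4.** *Let $t\ge1$, let $\varepsilon$ be below a small absolute constant, and let $s\in I$ be an integer. There is a positive function $Z_s$ on $I$ such that $U_{\sigma_s}=Z_s(r)$ on $B_r$ for integers $r\in I$, and*

$$\log Z_s(r)=\frac{t^2}k\Big[h\big(t/\sqrt{sr}\big)+O(\varepsilon)\Big].$$

*The error bound also holds for the first two derivatives in $\log r$, with absolute constants.*

*Proof.* Using falling factorials, define

$$K_j=\sum_{l=0}^j\binom jl\frac{(r)_l}{(k)_l}\zeta^l .$$

For an integer $0\le r\le k$, this is $\mathbb E(1+\zeta)^{N_j}$, where $N_j$ counts the hits in $[r]$ among $j$ draws without replacement from $[k]$. Conditioning on the first $j$ draws gives

$$(k-j)(K_{j+1}-K_j)=\zeta\,\mathbb E\big[(r-N_j)(1+\zeta)^{N_j}\big].$$

Exchangeability of the draws gives $\zeta\,\mathbb E[N_j(1+\zeta)^{N_j}]=j(1+\zeta)(K_j-K_{j-1})$. Therefore

$$(k-j)(K_{j+1}-K_j)=r\zeta K_j-j(1+\zeta)(K_j-K_{j-1}).\tag{4}$$

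For $j<k$, both sides are polynomials in $r$ of degree at most $k$. So (4) holds for all complex $r$.

Let $w$ range over the complex numbers within distance $1$ of $\log I$. Set $r=e^w$ and $\zeta=\phi(te^{-w/2}/\sqrt s)$, so that $|r|=O(t)$ and $|\zeta|=O(1)$. The ratios $\rho_j=K_{j+1}/K_j-1$ satisfy $\rho_0=r\zeta/k$ and

$$(k-j)\rho_j=r\zeta-j(1+\zeta)\frac{\rho_{j-1}}{1+\rho_{j-1}}.$$

By induction, for $j<s$ these ratios are well defined, are $O(\varepsilon)$, and equal $r\zeta/k+O(\varepsilon^2)$. Thus $K_s$ has the holomorphic logarithm

$$\sum_{j<s}\log(1+\rho_j)=sr\zeta/k+O(s\varepsilon^2).$$

Take $Z_s=K_s$. We have $sr\zeta=t^2h(t/\sqrt{sr})$ and $s\varepsilon^2=O(\varepsilon t^2/k)$. Cauchy's estimates give the derivative bounds. ∎

We now prove the theorem, together with the following statement, which is needed for Theorem 3:

$$\operatorname*{arg\,min}_{\mathbb S_+}U_{\mu^*}=\bigcup_{s\in\mathcal S}B_s.\tag{5}$$

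If $t<1$, Lemma 1 shows that the minimizers of $U_{\sigma_1}$ are the one-hot vectors. Then $\mu^*=\sigma_1$ by Lemma 2, and we take $\mathcal S=\{1\}$. Assume from now on that $t\ge1$. The hypothesis gives $\varepsilon\le k^{-1/3}$, so $\varepsilon$ is as small as we wish.

**Step 1: The best binary mixture.** Let $\mu=\sum\omega_s\sigma_s$ minimize $\mathcal E$ among mixtures with levels in $I$, and put $V=\sum\omega_sZ_s$. By first-order optimality, the minimum of $V$ over the integers in $I$ equals $\mathcal E(\mu)$. It is attained at every level of positive weight.

Let $\mathcal S$ be the set of integer minimizers. By (2) and Lemma 4, $V$ is strictly convex in $\log r$. So $\mathcal S$ is one integer or two consecutive integers.

The same estimates show that $Z_s$ is strictly decreasing where $\sqrt{sr}<\kappa t(1-C\varepsilon)$ and strictly increasing where $\sqrt{sr}>\kappa t(1+C\varepsilon)$. If $\mathcal S=\{s,s+1\}$, apply this to $V(s)=V(s+1)$. If $\mathcal S=\{s\}$, compare $V(s)$ with $V(s\pm1)$. In both cases,

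$$|r-\kappa t|\le1+C\varepsilon t\qquad(r\in\mathcal S).\tag{6}$$

Write $s=\min\mathcal S$. For small $\varepsilon$, (6) gives $s\ge0.3t$ and $s+1\le2.7t$. If in addition $t\to\infty$ and $\varepsilon\to0$, then (6) and Lemma 4 give

$$s\sim\kappa t,\qquad \log\mathcal E(\mu)\sim c_*t^2/k.\tag{7}$$

**Step 2: Minimizers of the potential have no large coordinates.** Let $u$ minimize $U_\mu$ over all of $\mathbb S_+$. Lemma 1 with $\rho=s^{-1/2}$ gives $\|u\|_0\le4t<k$.

Put $\beta=t/\sqrt{s+1}$, $\theta=(s+1)/k$ and $J=\{i:\beta u_i\ge2.5\}$. By Lemma 3(a), every $i\in J$ satisfies

$$u_i>\frac1{40\theta\beta}\ge\frac{k}{80t^{3/2}}\ge\frac1{80}.$$

We claim that $J$ is empty once $k\ge k_0(\delta)$. Otherwise there is a sequence of counterexamples with $k\to\infty$. Since $u_i\le1$, they satisfy $k\le80t^{3/2}$. Passing to a subsequence, we have $t\to\infty$ and $k/t^{3/2}\to\gamma\in(\gamma_*,80]$. Moreover, $|J|\le80^2$ and $w:=\sum_{i\in J}u_i^2\ge80^{-2}$.

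Fix $r\in\{s,s+1\}$ and put $y_i=\phi(tu_i/\sqrt r)$ for $i\notin J$. These numbers are bounded, their sum is $O(t)$, and

$$\sum_{i\notin J}y_i\ge c_*(1-w)t^2/r .$$

Restrict the expectation defining $U_{\sigma_r}(u)$ to subsets that contain $J$. Using $\sum_{i\in J}u_i\ge w$, we get

$$U_{\sigma_r}(u)\ge k^{-|J|}e^{wt/\sqrt r}A,\qquad A=\mathbb E\prod_{i\in S}(1+y_i),$$

where $S$ is a uniform subset of $[k]\setminus J$ of size $r-|J|$.

To bound $A$, fix $\eta\in(0,1)$. Form $S'$ by including each point of $[k]\setminus J$ independently with probability $\theta'=(1-\eta)r/k$. Reweight its law by $\prod_{i\in S'}(1+y_i)$. Under the reweighted law,

$$\mathbb E|S'|\le\theta'\Big(k+\sum y_i\Big)=(1-\eta+o(1))r.$$

By Markov's inequality, the event $|S'|\le r-|J|$ has reweighted probability at least $\eta/2$. Enlarging a set cannot decrease the product, so $A\ge\frac\eta2\prod_{i\notin J}(1+\theta'y_i)$.

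Finally, $t/\sqrt r\sim(\gamma/\gamma_*)c_*t^2/k$ and $\log k=o(t^2/k)$. Combining these estimates gives

$$\log U_{\sigma_r}(u)\ge\Big[w\frac\gamma{\gamma_*}+(1-\eta)(1-w)-o(1)\Big]\frac{c_*t^2}k .$$

Choose $\eta<80^{-2}(\gamma/\gamma_*-1)$. By (7), $U_\mu(u)>\mathcal E(\mu)$ eventually. This is impossible, because the minimum of $U_\mu$ is at most its average $\mathcal E(\mu)$.

**Step 3: Global optimality.** By Step 2 and Lemma 3(b), $u$ is binary, of some level $r\le4t$. The bound $\beta/\sqrt r<2.5$ gives $r>t/20$. Therefore $U_\mu(u)=V(r)\ge\mathcal E(\mu)$. Lemma 2 now gives $\mu=\mu^*$, and (5) follows.

**Step 4: The converse.** Let $t\to\infty$ and $k/t^{3/2}\to\gamma\in(0,\gamma_*)$. Suppose that, along a subsequence, $\mu^*=\omega\sigma_s+(1-\omega)\sigma_{s+1}$. By reindexing, we may assume $\omega>0$.

The vectors of $B_s$ minimize $U_{\mu^*}$, so Lemma 1 gives $s\le t$. Their non-zero entries satisfy $\theta\beta u_i\le\sqrt2\,t/k\to0$. Lemma 3(a) then gives $t/\sqrt{s(s+1)}<2.5$.

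Thus $s,s+1\in I$, and $\mu^*$ is the measure of Step 1, which required only that $\varepsilon$ be small. By (7),

$$\log U_{\mu^*}(e_1)\le\frac t{\sqrt s}=\Big(\frac\gamma{\gamma_*}+o(1)\Big)\log\mathcal E(\mu^*)<\log\mathcal E(\mu^*).$$

This contradicts Lemma 2(a). ∎

### B.3 Proof of Theorem 3

Take any sequence of instances with $\max p_c\to0$. Choose global minimizers, which are constant on classes by B.1, and let $\mu_n$ be their feature laws.

Drawing class codes independently from $\mu^*$ and applying Jensen's inequality shows that

$$\Phi(\mu_n)\le\log\Big(\mathcal E(\mu^*)+e^t\sum_cp_c^2\Big).$$

By Lemma 2(c) and compactness, $\mu_n\to\mu^*$ weakly, and hence in Wasserstein distance.

Choose any class $a$ in each instance, with code $u^{(n)}$. Pass to a subsequence along which $u^{(n)}\to u^\infty$. The code $u^{(n)}$ globally minimizes the function (3), whose weights are

$$w_b=p_ap_b\big(1/U_{\mu_n}(u_a)+1/U_{\mu_n}(u_b)\big).$$

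Let $W_n$ be this function divided by $p_a$. Since $U_{\mu^*}=\mathcal E(\mu^*)$ on the support of $\mu^*$, the functions $W_n$ converge in $C^1$ to a positive multiple of $U_{\mu^*}$. By (5), $u^\infty\in B_s$ for some $s\in\mathcal S$.

Each non-zero entry of $u^{(n)}$ satisfies the first-order condition

$$u_i^{(n)}=\frac{\partial_iW_n(u^{(n)})}{\langle u^{(n)},\nabla W_n(u^{(n)})\rangle}.$$

All partial derivatives of $U_{\mu^*}$ are positive, so these entries are bounded away from zero. Hence $u^{(n)}$ eventually has exactly the support of $u^\infty$. The sequence and the classes were arbitrary, which proves the theorem. ∎

### B.4 Proof of Theorem 4

Put $\beta=t/\sqrt s$ and

$$\psi(u)=\sum_i\phi(\beta u_i),\qquad \chi(u)=\sum_i\phi(tu_i^2).$$

Both functions equal $\psi_*=s\,\phi(t/s)$ on $B_s$.

**Lemma 5.** *Assume (1). There is $c=c(t)>0$ such that, in every dimension and for all $u\in\mathbb S_+$,*

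$$\psi(u)-\psi_*\ge c\,(\chi(u)-\psi_*)_+ .$$

*Moreover, $\psi(u)=\psi_*$ only on $B_s$.*

*Proof.* Padding with zeros, we may assume that $k$ is large. The function $\psi$ is $(\beta,0)$-admissible. By Lemma 1, applied to $\psi+k$, its minimizers have a zero coordinate. By Lemma 3 they are binary. On $B_r$ we have $\psi=(t^2/s)h(t/\sqrt{sr})$. Hence (1) and (2) show that the set of minimizers is $B_s$.

It remains to show that $B_s$ also minimizes $\psi-c\chi=\sum_i\zeta_c(u_i)$ for small $c$, where $\zeta_c(a)=\phi(\beta a)-c\,\phi(ta^2)$.

For small $c$, we have $\beta/2\le\zeta_c'\le\beta e^\beta$ on $[0,1]$. Comparison with $e_1$ shows that a minimizer has $\|u\|_1\le2\phi(\beta)/\beta$. Its non-zero entries satisfy

$$u_i=\zeta_c'(u_i)\Big/\sum_ju_j\zeta_c'(u_j),$$

so they are bounded below by a constant depending only on $t$ and $s$. We may therefore work in a fixed dimension. By compactness, as $c\to0$ the minimizers have exactly $s$ non-zero entries, all tending to $s^{-1/2}$.

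Condition (1) forces $t/\sqrt{s(s-1)}>z_*$, so $t/s>z_*/\sqrt2>1$. Since

$$\frac{d^2}{dP^2}e^{\beta\sqrt P}=\frac\beta4P^{-3/2}(\beta\sqrt P-1)e^{\beta\sqrt P},$$

the map $P\mapsto\zeta_c(\sqrt P)$ is strictly convex on a fixed neighborhood of $1/s$ for all small $c$. Jensen's inequality makes the $s$ entries equal. ∎

By B.1, it suffices to minimize $\Phi(\mu)$ over $\mu=\frac1m\sum_a\delta_{u_a}$. Take $q$ and $\nu$ from Lemma 2(b). Put

$$D(u)=\phi(t)-\chi(u)\ge0,\qquad D_*=\phi(t)-\psi_* .$$

Superadditivity of $\phi$, applied to pairs of distinct classes, gives

$$\mathcal E(\nu)-1\ge\sum_aq_a^2D(u_a)+\sum_i\sum_{a,b}q_aq_b\,\phi(tu_{ai}u_{bi}).\tag{8}$$

The kernel $\phi(txy)$ is positive semidefinite. Applying it to the signed measure $\sum_aq_a\delta_{u_{ai}}-\frac sk\delta_{1/\sqrt s}$ gives

$$\sum_{a,b}q_aq_b\,\phi(tu_{ai}u_{bi})\ge\frac{2s}k\sum_aq_a\phi(\beta u_{ai})-\frac{s^2}{k^2}\phi(t/s).\tag{9}$$

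Expanding $(q_a\sqrt{D}-\sqrt{D_*}/m)^2\ge0$ gives

$$q_a^2D\ge\frac{2q_a}m\min\{D,D_*\}-\frac{D_*}{m^2}.$$

Set $E_0=1+s\psi_*/k+D_*/m$. Summing the last two inequalities in (8), we obtain

$$\mathcal E(\nu)\ge E_0+2\sum_aq_a\Big[\frac sk\big(\psi(u_a)-\psi_*\big)-\frac1m\big(\chi(u_a)-\psi_*\big)_+\Big].$$

Suppose that $ms/k\ge2/c$. By Lemma 5, each bracket is non-negative and vanishes only on $B_s$. Thus $\Phi(\mu)\ge\log E_0$.

In a configuration, each set meets exactly $s(ms/k-1)$ others. Hence $U_\mu(u_a)=E_0$ for every $a$, and the bound is attained.

Conversely, equality forces $q$ to be uniform and every code to lie in $B_s$. Equality in (8) forces any two codes to share at most one coordinate. Equality in (9) forces each coordinate to be used by $ms/k$ codes. The codes therefore form a configuration. ∎

### B.5 Proof of Theorem 5

Let $s=\lceil\kappa t\rceil$. Since $\pi_j\le(s/k)^j$ in the notation of B.2,

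$$\mathcal E(\sigma_s)\le\Big(1+\frac sk\phi(t/s)\Big)^s\le\exp\Big(\frac{t^2}k\big(c_*+O(t^{-2})\big)\Big).$$

Give each group an independent code from $\sigma_s$. The alignment term is at most $-t(1-\alpha)$, and Jensen's inequality bounds the expected uniformity term. Since $\Phi(\mu_f)\le L_\infty(f)+t$, we get

$$\Phi(\mu_f)\le\frac{t^2}k\big(c_*+O(t^{-2})\big)+t\alpha+e^t\sum_cp_c^2+\xi.\tag{10}$$

For a lower bound, let $\nu$ be any law on $\mathbb S_+$, and let $u,v\sim\nu$ be independent. Superadditivity, followed by Cauchy–Schwarz for the kernel $\phi(txy)$, gives

$$\mathcal E(\nu)-1\ge\sum_i\mathbb E\,\phi(tu_iv_i)\ge\frac1k\sum_{i,j}\mathbb E\,\phi(tu_iv_j)=\frac{t^2}k\,\mathbb E\,h(taa').$$

Here $a$ is obtained by drawing $u\sim\nu$ and selecting the entry $u_i$ with probability $u_i^2$, and $a'$ is an independent copy. Because $tb^2=z_*$, (2) yields

$$\mathbb E\,h(taa')\ge c_*+\tfrac12\mathbb E\big(\log(a/b)+\log(a'/b)\big)^2\ge c_*+\mathbb E\sum_iu_i^2\log^2(u_i/b).$$

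Let $\Delta(u)=\mathrm{dist}(u,\{0,b\}^k)^2\le1$. For $x>0$, we have $\min\{x,|x-b|\}\le x|\log(x/b)|/\log2$. The last sum is therefore at least $(\log2)^2\Delta(u)$, and

$$\log\mathcal E(\nu)\ge\frac{t^2}k\big(c_*+(\log2)^2\,\mathbb E_\nu\Delta\big)-O(t^4/k^2).$$

Choose $\nu$ by Lemma 2(b) for $\mu_f$ and compare with (10). Since $k\ge t^2$, both $\mathbb E_\nu\Delta$ and $\mathrm{KL}(\mu_f\|\nu)$ are at most a constant times the bracket in the theorem. The Donsker–Varadhan inequality now gives

$$\mathbb E_{\mu_f}\Delta\le\mathrm{KL}(\mu_f\|\nu)+\log\mathbb E_\nu e^\Delta\le\mathrm{KL}(\mu_f\|\nu)+(e-1)\,\mathbb E_\nu\Delta,$$

which completes the proof. ∎
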